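# Hitting Centrality and the Limits of Bandits with Random Walk Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the bandit problem of Wang, Yang and Wang, in which playing a node starts an absorbing random walk and earns its length. We determine the minimax regret in terms of their two parameters, the absorption rate $1/H$ and the hitting centrality $\alpha$. For $\alpha\ge 1/2$, an agent that sees whole trajectories on an unknown graph has minimax regret $\Theta((1-\alpha)H\sqrt T)$. There is no dependence on the number of nodes, not even a logarithmic one. An agent that keeps only the hitting time samples of the visited nodes must suffer $\Omega(H\sqrt{(1-\alpha)T})$ once $T\ge 1/(1-\alpha)$, even on two nodes with unit edge lengths. Reducing trajectories to samples therefore loses an unbounded factor. For every $\alpha$, our lower bounds are attained up to logarithmic factors, and up to constants when the transitions are known.

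## 1 Introduction

The difficulty of a Multi-Armed Bandit (MAB) problem depends on what one pull reveals about the other arms. Wang, Yang and Wang (2020) proposed a model in which a pull can reveal a great deal. The arms are the $K$ transient nodes of an absorbing Markov chain. The agent picks a node, watches a random walk run from it to the absorbing node, and collects the length of the walk.

A trajectory contains a hitting time sample for every node it visits, and both of their algorithms update on these samples alone. Their question **(Q)** is whether this reduction discards too much. They answer it with an $\Omega(\sqrt{KT})$ lower bound, treating the absorption rate as a constant. They also state the upper bound

$$\widetilde O\big(H\sqrt{\kappa T}\big),\qquad \kappa=1+\sum_j\frac{1-\sqrt{\alpha_j}}{1+\sqrt{\alpha_j}} .$$

Here each step is absorbed with probability at least $1/H$, and the *hitting centrality* $\alpha_j$ is the least probability that a walk from another node visits $j$.

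In this paper, we find how far this bound can be improved, and we revisit (Q) for walks that may be long. Suppose that every centrality is at least $\alpha$, and put

$$\beta=1-\alpha,\qquad d=\min\{K,1/\alpha\}.$$

Over this class the bound above is $\widetilde O(H\sqrt{(1+\beta K)T})$. We prove the following rates, under a condition that is within a constant factor of the one needed for the class to be nonempty.

| Feedback | Minimax regret | Tight up to |
|---|---|---|
| Hitting time samples | $H\min\{\beta T,\sqrt{\beta dT}\}$ | $O(\sqrt{\log K}\log T)$ |
| Trajectories, known transitions | $\beta H\min\{T,\sqrt{dT}\}$ | absolute constants |
| Trajectories, unknown transitions | $\beta H\min\{T,\sqrt{dT}\}$ | constants if $\alpha$ is bounded below; $O(\sqrt{\log K}\log T)$ always |

Our contributions are the following.

1. We show that samples lose a factor of order $(1-\alpha)^{-1/2}$, however they are processed (Theorem 1). On a class of two-node graphs, trajectories give regret $O(\sqrt T)$ while samples give $\Omega(\min\{T,\sqrt{HT}\})$. So for long walks the answer to (Q) is yes.
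2. We prove a lower bound for full trajectories that holds even when the transitions are known (Theorem 2).
3. We give algorithms that attain these bounds (Theorems 3–5). For any fixed $\alpha>0$, the regret on an unknown graph is $O(H\sqrt T)$ for all $K$. This is below the rate $H\sqrt{T\log K}$ for $K$ unstructured arms with rewards in $[0,H]$ under *full* information.

### 1.1 Related Works

Random side observations were studied by Alon et al. (2013), Kocák et al. (2016) and Esposito et al. (2022). When each arm is revealed independently with probability $\alpha$, their rate is $\widetilde O(H\sqrt{T/\alpha})$ on our reward scale. Rewards in these models are arbitrary, so the regret cannot fall below the full-information rate (Cesa-Bianchi et al., 1997) and does not vanish as $\alpha\to1$. The mediator feedback bounds of Eldowa et al. (2024) do shrink when arms are similar, but they require known outcome distributions and contain a factor $\sqrt{\log K}$.

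Closest to Theorem 1 is the work of Cheikhi and Russo (2023), who show that temporal difference learning can estimate differences of values far better than first-visit Monte Carlo. They compare two specific estimators asymptotically. Theorem 1 is a finite-time bound for every adaptive use of the joint first-visit samples.

Our algorithms borrow several tools. The block estimator in Section 4.1 is that of Esposito et al. (2022). Section 4.2 combines mirror descent on occupancy measures (Zimin and Neu, 2013) with a square-root potential (Audibert et al., 2014). Section 4.3 uses AdaGrad (Duchi et al., 2011), the total variance identity (see Azar et al., 2013) and the stack representation of a chain (Wilson, 1996). Random sets that are hit quickly from every node appear in Avena and Gaudillière (2018).

General sup-norm bounds for policy evaluation contain a logarithm of the number of states (Pananjady and Wainwright, 2019). We avoid it with Lemma 3, a maximal inequality for Green functions in the spirit of those for monotone processes (Pollard, 1990).

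## 2 Problem Setting

There are $K\ge2$ transient nodes $[K]$ and an absorbing node $*$. The transition probabilities $m_{ij}$ are fixed, and $M=[m_{ij}]_{i,j\in[K]}$. Let $q_{ij}$ be the probability that a walk from $i$ visits $j$, so that $q_{ii}=1$. Fix $\rho,\alpha\in(0,1)$ and put $H=1/(1-\rho)$.

**Assumption 1.** $M$ is primitive, $\|M\|_\infty\le\rho$, and $q_{ij}\ge\alpha$ for all $i,j$.

Edge lengths $l^{(t)}_{ij}\in[0,1]$ for epochs $t=1,\dots,T$ are chosen before play begins. In epoch $t$ the agent plays a node $J_t$, and a fresh walk runs from $J_t$ to $*$. Let $\mu_t(i)$ be the expected length of a walk from $i$ in epoch $t$. The regret is

$$\max_i\sum_{t=1}^T\mu_t(i)-\mathbb E\sum_{t=1}^T\mu_t(J_t).$$

The agent knows $K,\rho,\alpha,T$. We consider the minimax regret over all lengths and all $M$ satisfying Assumption 1, under three kinds of feedback.

- $\mathrm{Reg}_{\rm samp}$: the agent sees each visited node $v$ together with $Y_{t,v}$, the length from the first visit to $v$ until absorption.
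- $\mathrm{Reg}_{\rm traj}$: the agent sees the whole trajectory with its edge lengths.
- $\mathrm{Reg}_{\rm known}$: the agent sees the whole trajectory with its edge lengths and knows $M$.

Clearly $\mathrm{Reg}_{\rm known}\le \mathrm{Reg}_{\rm traj}\le \mathrm{Reg}_{\rm samp}$.

Let $G=(I-M)^{-1}$, $w_x=G(x,x)$ and $r_t(x)=\sum_{y\in[K]\cup\{*\}}m_{xy}l^{(t)}_{xy}$. Then $\mu_t=Gr_t$. Let $N_t(x)$ be the number of visits to $x$ in epoch $t$, and let $L_t(x)\le N_t(x)$ be the total length of the steps taken from $x$. Given $J_t$ and the past, their means are $G(J_t,x)$ and $G(J_t,x)r_t(x)$.

We write $\mathbb E_i$ for expectation over a walk from $i$, and $\tau_S$ for the first time $s\ge0$ at which the walk is in $S\cup\{*\}$.

**Lemma 1.** Under Assumption 1, the following hold for all nodes $i,j,x$.

(a) $G(i,x)=q_{ix}w_x$, $\ \sum_xG(i,x)\le H$, and $\sum_xw_x\le dH$.

(b) $\mathbb E_i\tau_j\le\beta H$ and $|\mu_t(i)-\mu_t(j)|\le\beta H$. A walk from $i$ makes at most $2\beta w_x$ expected visits to $x$ before $\tau_j$.

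(c) Let $A$ count the visits to some set of nodes before $\tau_S$, where $S$ may be empty. Then $\mathbb E_iA^2\le2\,\mathbb E_iA\cdot\max_y\mathbb E_yA$.

(d) $\beta H\ge\frac12\max\{1,\alpha K\}$.

*Proof.* (a) The first claim is the strong Markov property, and the second follows from $\|M\|_\infty\le\rho$. For the third, use $w_x\le H$ and $w_x\le G(1,x)/\alpha$.

(b) Each step before $\tau_j$ is absorbed with conditional probability at least $1/H$. Hence $\beta\ge1-q_{ij}\ge\mathbb E_i\tau_j/H$. The difference $\mu_t(i)-\mu_t(j)$ equals the expected length before $\tau_j$ minus $(1-q_{ij})\mu_t(j)$, and both terms lie in $[0,\beta H]$. The expected number of visits is $G(i,x)-q_{ij}G(j,x)\le(1-\alpha^2)w_x$.

(c) $A^2$ is at most twice the sum, over counted visits, of the number of counted visits from that time on. Apply the Markov property.

(d) If a walk from $i$ visits $U$ other nodes, then
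$$\sum_{j\ne i}\tau_j\ge\tfrac12U(U+1)+(K-1-U)(U+1)\ge\tfrac12(K-1)(U+1).$$
Take expectations, and use (b) and $\mathbb E_iU\ge\alpha(K-1)$. ∎

By (b), every policy has regret at most $\beta HT$. Our lower bounds assume

$$\beta H\ge24\max\{1,\alpha K\},\tag{1}$$

which differs from the necessary condition (d) only in the constant. Part (d) also reconciles our rates with those of Wang, Yang and Wang. If $H$ is a constant, it forces $\beta=\Omega(1)$ and $d=\Omega(K)$, so all three rates become $\sqrt{KT}$ for $T\ge K$.

## 3 Information Theoretical Properties

### 3.1 The Cost of Reducing Trajectories to Samples

**Theorem 1.** Let $\alpha\ge1/2$ and let (1) hold. There are two instances satisfying Assumption 1, with all edge lengths equal to $1$, such that every policy using only hitting time samples has regret at least
$$\frac{H}{576}\min\{\beta T,\sqrt{\beta T}\}$$
on one of them.

The two instances differ in which of two nodes absorbs slightly more often. The last transient node of a trajectory is informative about this. That node has usually been visited before, however, so the samples do not identify it.

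*Proof.* Put $\lambda=12/(\beta H)$ and $\epsilon=\frac14\min\{1,(\beta T)^{-1/2}\}$. By (1), we have $\lambda\le1/2$ and $K\le1/\lambda$.

At node $a\in\{1,2\}$ the walk is absorbed with probability $k_a$. Otherwise it stays with probability $1-\lambda$ and leaves with probability $\lambda$. After leaving, it passes through $3,4,\dots,K$ in order, and is absorbed with probability $3/H$ at each of these nodes. A fair coin then sends it to node 1 or node 2. If $K=2$, the coin is tossed immediately on leaving. In instance $\mathfrak J$,
$$k_1=2(1-\epsilon)/H,\qquad k_2=2(1+\epsilon)/H .$$
In instance $\mathfrak J'$ these two values are exchanged.

*The instances satisfy Assumption 1.* Both matrices are irreducible and have a self-loop, so they are primitive. All absorption probabilities lie in $[1/H,3/H]$. Without absorption, a stay at node 1 or 2 followed by the passage takes $1/\lambda+K-2\le2/\lambda$ expected steps. Any node is reached from any other in at most twice this expected time. So the probability of being absorbed before reaching a given node is at most $(3/H)(4/\lambda)=\beta$.

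*The gap.* Work in $\mathfrak J$. Every node has $\mu(x)\ge H/3$. Let $c$ be the expected remaining length just after leaving node 1 or 2, and put $D_a=\lambda+(1-\lambda)k_a$. Conditioning on the first step gives
$$\mu(a)D_a=1+(1-k_a)\lambda c,\qquad a\in\{1,2\}.$$
Thus $\mu(1)D_1\ge\mu(2)D_2$. Since $D_1\le2\lambda$ and $D_2-D_1\ge2\epsilon/H$,
$$\Delta:=\mu(1)-\mu(2)\ge\mu(2)\frac{D_2-D_1}{D_1}\ge\frac{\epsilon}{3\lambda}=\frac{\epsilon\beta H}{36}.$$
For $v\ge H/3$ we have $1+(1-3/H)v\le v$. Going backwards along the passage, this gives $\mu(x)\le(\mu(1)+\mu(2))/2$ for $x\ge3$. Hence, for every node, its optimality gaps in $\mathfrak J$ and $\mathfrak J'$ sum to at least $\Delta$.

*The information.* Consider the first coin toss made after both 1 and 2 have been visited. Reveal to the agent everything before this toss, together with the total length of the walk. If absorption comes earlier, reveal everything. All nodes have been visited by the time of the toss, so the samples are a function of the revealed data.

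By symmetry, the length remaining after the toss has the same law in both instances. Before the toss, only the absorption decisions at nodes 1 and 2 have different laws. The walk makes at most 3 expected stays at these nodes before the toss, and hence at most $3/\lambda$ expected decisions. Each decision contributes KL-divergence at most
$$\frac{(k_1-k_2)^2}{\min_ak_a(1-k_a)}\le\frac{32\epsilon^2}{H}.$$
By the chain rule, one epoch contributes at most $96\epsilon^2/(\lambda H)=8\beta\epsilon^2$, whichever node is played. The total over $T$ epochs is at most $1/2$. By Pinsker's inequality, the two laws of the agent's history are within total variation distance $1/2$. The two regrets therefore sum to at least
$$\Delta\sum_{t}\sum_x\min\{\mathbb P_{\mathfrak J}(J_t=x),\mathbb P_{\mathfrak J'}(J_t=x)\}\ge\Delta T/2 .$$
One of them is at least $\epsilon\beta HT/144$. ∎

### 3.2 The Limit for Full Trajectories

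**Theorem 2.** If (1) holds, then
$$\mathrm{Reg}_{\rm known}\ge\frac{\beta H}{1000}\min\{T,\sqrt{dT}\}.$$

The proof is in Appendix A. It uses lengths that are i.i.d. across epochs, so both lower bounds also hold in the stochastic setting. Applying Theorem 1 for $\alpha\ge1/2$ and Theorem 2 for $\alpha<1/2$ gives, under (1),
$$\mathrm{Reg}_{\rm samp}\ge\frac{H}{1500}\min\{\beta T,\sqrt{\beta dT}\}.$$

## 4 Algorithms that Attain the Lower Bounds

The results of this section do not need (1).

### 4.1 Exponential Weights for Hitting Time Samples

**Theorem 3.** $\mathrm{Reg}_{\rm samp}=O\big(H\sqrt{\beta dT\log K}\,\log(eT)\big)$.

*Proof.* Suppose first that $\alpha<1/K$, so that $d=K$ and $\beta>1/2$. Cap each reward at $B=\lceil H\log(eT)\rceil$. This changes its mean by at most $H\rho^B\le H/T$. On rewards in $[0,B]$, EXP3 has regret $O(B\sqrt{KT\log K})$ (Auer et al., 2002), which proves the claim in this case.

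Now let $d=1/\alpha$. Split time into blocks of $b=1+\lceil\alpha^{-1}\log T\rceil$ epochs, and play one node $J$ throughout each block. Within a block, let $S_i$ be the set of epochs that visit $i$. Let $\bar Y_i$ be the average of $Y_{t,i}$ over $S_i$, or $0$ if $S_i$ is empty. Put $Z_i=\bar Y_i-\bar Y_J$, and let $\bar\mu$ be the block average of $\mu_t$.

Given $J$, the indicators of visiting $i$ are i.i.d., so $\mathbb E\bar Y_i=(1-(1-q_{Ji})^b)\bar\mu(i)$. Hence $Z_i$ estimates $\bar\mu(i)-\bar\mu(J)$ with bias at most $\beta^bH\le\beta H/T$. Moreover,
$$Z_i=\Big(1-\frac{|S_i|}{b}\Big)\bar Y_i-\frac1b\sum_t(\text{length before }\tau_i\text{ in epoch }t).$$
Lemma 1 gives $\mathbb E[\bar Y_i^2\mid S_i]\le2H^2$, so the first term has second moment at most $2\beta H^2$. It also bounds the second moment of the other term by $2\beta^2H^2$. Thus $\mathbb EZ_i^2\le8\beta H^2$.

In block $k$, draw $J$ from the exponential weights distribution $p_k$ with rate $\eta$, fed with the earlier $Z_i$ clipped to $[-1/\eta,1/\eta]$. Its regret on the clipped values is at most $\eta^{-1}\log K+\eta\sum_{k,i}p_k(i)Z_{k,i}^2$. Clipping changes $Z_i$ by at most $\eta Z_i^2$, and the common shift $\bar\mu(J)$ cancels. So the $m=\lfloor T/b\rfloor$ complete blocks cost at most
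$$b\big(\eta^{-1}\log K+24\eta m\beta H^2\big)+2\beta H.$$
For the best $\eta$ this is $O(H\sqrt{\beta bT\log K})$. The remaining epochs cost at most $\beta H\min\{b,T\}\le H\sqrt{\beta bT}$. Finally, $b\le2d\log(eT)$. ∎

### 4.2 Mirror Descent for Known Transitions

Let $q_i=(q_{ix})_x$, and let $Q\subseteq[\alpha,1]^K$ be the convex hull of these vectors. We use the potential $\Phi(u)=-2\sum_xw_x\sqrt{u(x)}$, whose Bregman divergence is
$$D(v,u)=\sum_xw_x\frac{\big(\sqrt{v(x)}-\sqrt{u(x)}\big)^2}{\sqrt{u(x)}}.$$

> **Algorithm 1.** Set $\eta=\beta/(2\sqrt T)$ and $u_1=\arg\min_Q\Phi$. In epoch $t$:
> 1. Write $u_t=\sum_ip_t(i)q_i$ with $p_t$ a distribution, and play $J_t\sim p_t$.
> 2. Set $\hat r_t(x)=1-\dfrac{N_t(x)-L_t(x)}{w_xu_t(x)}$.
> 3. Let $u_{t+1}$ maximize $\eta\sum_xw_x\hat r_t(x)u(x)-D(u,u_t)$ over $u\in Q$.

**Theorem 4.** Algorithm 1 has regret at most $19\beta H\sqrt{dT}$.

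*Proof.* We have $\hat r_t(x)\le1$. Given the past, $\hat r_t(x)$ has mean $r_t(x)$, and by Lemma 1(c) its second moment is at most $1+2/u_t(x)\le3/u_t(x)$. The optimality of $u_{t+1}$ gives
$$\eta\sum_xw_x\hat r_t(x)\big(q_{ix}-u_t(x)\big)\le D(q_i,u_t)-D(q_i,u_{t+1})+\Psi_t,$$
where
$$\Psi_t=\eta\sum_xw_x\hat r_t(x)\big(u_{t+1}(x)-u_t(x)\big)-D(u_{t+1},u_t).$$

Fix $x$. Write $u_{t+1}(x)=(1+z)^2u_t(x)$ with $z\ge-1$, and put $y=\eta\hat r_t(x)\sqrt{u_t(x)}\le1/2$. The contribution of $x$ to $\Psi_t$ is $w_x\sqrt{u_t(x)}$ times
$$y(2z+z^2)-z^2\le\frac{y^2}{1-y}\le2y^2 .$$
By Cauchy–Schwarz and Lemma 1(a), every $u\in Q$ satisfies $\sum_xw_x\sqrt{u(x)}\le H\sqrt d$. Hence $\mathbb E\Psi_t\le6\eta^2H\sqrt d$.

If $\alpha<1/2$, then $D(q_i,u_1)\le\Phi(q_i)-\Phi(u_1)\le2H\sqrt d$. If $\alpha\ge1/2$, then $D(q_i,u_1)\le\beta^2\sum_xw_x/(4\alpha^{3/2})$. In both cases $D(q_i,u_1)\le8\beta^2H\sqrt d$. Since $\mu_t(i)=\sum_xw_xr_t(x)q_{ix}$, summing over $t$ bounds the regret by
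$$H\sqrt d\,(8\beta^2/\eta+6\eta T)=19\beta H\sqrt{dT}.\qquad∎$$

### 4.3 An Algorithm for Unknown Transitions

Fix $\alpha_0>0$ and assume $\alpha\ge\alpha_0$. Here and in Appendix B, $\lesssim$ hides a factor that depends only on $\alpha_0$. Fix a reference node $o$, and put
$$a_j(z)=G(j,z)/G(o,z)\in[\alpha,1/\alpha].$$

The number of nodes may be far larger than $T$. We therefore select a small random set of nodes that every walk reaches quickly, and estimate the vectors $a_j$ only for $j$ in that set.

**Lemma 2.** From $2n$ trajectories with adaptively chosen starting nodes, a randomized procedure computes a set $R\ni o$ and vectors $\hat a_j\in[\alpha,1/\alpha]^K$ for $j\in R$, such that for all nodes $i$ and $z$,
$$\mathbb E\big[\mathbb E_i\tau_R\big]\lesssim\frac{\beta H}{\sqrt n},\qquad \mathbb E\max_{j\in R}|\hat a_j(z)-a_j(z)|\lesssim\frac{\beta}{\sqrt n}.$$

The procedure and the proof are in Appendix B. We also use the guarantee of diagonal AdaGrad (Duchi et al., 2011). On a compact convex set of $\ell_\infty$-diameter at most $D_\infty$, it chooses points $u_t$ online so that, for all gain vectors $\hat c_t$, all horizons, and all $u$ in the set,
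$$\sum_t\langle u-u_t,\hat c_t\rangle\le2D_\infty\sum_z\Big(\sum_t\hat c_t(z)^2\Big)^{1/2}.\tag{2}$$

> **Algorithm 2.** Phase $k=1,2,\dots$ lasts $2^k$ epochs. Play $o$ in phase 1. In each later phase:
> 1. Apply Lemma 2 to the trajectories of the preceding phase.
> 2. Restart AdaGrad on the convex hull of $\{\hat a_j:j\in R\}$, with $D_\infty=2\beta/\alpha$.
> 3. In epoch $t$, write $u_t=\sum_{j\in R}p_t(j)\hat a_j$ and play $J_t\sim p_t$. Give AdaGrad the gains $\hat c_t(z)=L_t(z)/\hat a_{J_t}(z)$.

**Theorem 5.** If $\alpha\ge\alpha_0$, Algorithm 2 has regret at most $C(\alpha_0)\,\beta H\sqrt T$, for all $K$, $\rho$ and $T$.

Theorems 1–5 give the table in the introduction. For $\alpha<1/2$, its last row uses $\mathrm{Reg}_{\rm traj}\le\mathrm{Reg}_{\rm samp}$. The two-node separation is the case $K=2$, $H\ge96$ and $\beta=48/H$.

#### 4.3.1 Analysis of Algorithm 2

*Proof of Theorem 5.* Consider a phase whose predecessor has $2n$ epochs, so that it has at most $4n$ epochs. Condition on the history before the phase and on the output of Lemma 2. Put
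$$\mathcal E=\sum_zw_z\max_{j\in R}|\hat a_j(z)-a_j(z)|,\qquad c_t(z)=G(o,z)r_t(z)\in[0,w_z].$$
Then $\mu_t(j)=\langle a_j,c_t\rangle$, which is within $\mathcal E$ of $\langle\hat a_j,c_t\rangle$ for $j\in R$.

Given $J_t$ and the past, $\hat c_t(z)$ has mean $c_t(z)a_{J_t}(z)/\hat a_{J_t}(z)$. So the conditional mean of $\hat c_t$ is within $\mathcal E/\alpha$ of $c_t$ in $\ell_1$. By Lemma 1(c), $\mathbb E\hat c_t(z)^2\le2w_z^2/\alpha^2$. Now (2), Jensen's inequality and $\sum_zw_z\le H/\alpha$ show that the expected regret of the phase against any $j\in R$ is
$$\lesssim\beta H\sqrt n+n\mathcal E .$$

For an arbitrary node $i$, let $\nu$ be the law of the position at time $\tau_R$ of a walk from $i$, with the mass at $*$ moved to $o$. This distribution on $R$ does not depend on $t$, and
$$\mu_t(i)\le\mathbb E_i\tau_R+\sum_{j\in R}\nu(j)\mu_t(j).$$
The regret of the phase against $i$ is therefore $\lesssim\beta H\sqrt n+n\mathcal E+n\,\mathbb E_i\tau_R$. By Lemma 2, its expectation is $\lesssim\beta H\sqrt n$. The first phase costs at most $2\beta H$, and summing the geometric series over phases completes the proof. ∎

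## 5 Conclusion

When hitting centralities are bounded below, random walk feedback removes the number of nodes from the minimax regret. When they are close to one, hitting time samples lose a factor of order $(1-\alpha)^{-1/2}$ against trajectories.

Our upper bounds concern expected regret against lengths fixed in advance. Logarithmic gaps remain for sample feedback, and for unknown transitions as $\alpha\to0$.

## Appendix A: Proof Details of Theorem 2

**Step 1: construct the graph.** Let $n=\max\{2,\lfloor d\rfloor\}$, so that $d/2\le n\le K$ and $n\alpha\le2$. Split $[K]$ into $n$ nonempty groups of sizes $s_b\le K/n+1$. Put $S=\beta H/8\in(1,H)$, and define $\lambda\in(0,1)$ by $1-\rho(1-\lambda)=1/S$.

At each step the walk is absorbed with probability $1/H$. Otherwise its group is redrawn uniformly with probability $\lambda$ and kept with probability $1-\lambda$. It then moves to a uniform node of that group. All entries of $M$ are positive.

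The expected number of visits to group $b$ from group $a$ is
$$\Gamma(a,b)=S\,\mathbb I_{[a=b]}+(H-S)/n .$$
For $u$ in group $a$ and $v$ in group $b$, we have $G(u,v)=\mathbb I_{[u=v]}+(\Gamma(a,b)-\mathbb I_{[a=b]})/s_b$. Hence
$$q_{uv}=\frac{G(u,v)}{G(v,v)}\ge\frac{H-S}{H-S+nS+K}\ge\alpha .$$
The last inequality holds because $\alpha(nS+K)\le\beta H/4+\beta H/24\le\beta(H-S)$. So Assumption 1 is satisfied.

A walk makes $H\rho\lambda=H/S-1$ expected redraws. It therefore visits at most $\min\{n,8/\beta\}$ groups in expectation. This is at most $12$, since $n=2$ when $\alpha>1/3$.

**Step 2: choose the lengths and bound the KL-divergence.** In epoch $t$, give every edge leaving a node of group $a$ the length $\xi_t(a)$, where these variables are independent Bernoulli. Under $\mathbb P_0$ all their means are $1/2$. Under $\mathbb P_b$, group $b$ has mean $1/2+\epsilon$ instead, where $\epsilon=\frac1{20}\min\{1,\sqrt{n/T}\}$.

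Let $O_b$ count the epochs whose trajectory visits group $b$. The chain rule for the agent's history gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_b)\le4\epsilon^2\,\mathbb E_{\mathbb P_0}O_b$. By Step 1, the average of these divergences over $b$ is at most $48\epsilon^2T/n$.

**Step 3: apply Pinsker's inequality.** Let $T_b$ count the plays in group $b$. By the inequalities of Pinsker and Jensen,
$$\frac1n\sum_b\mathbb E_{\mathbb P_b}T_b\le\frac Tn+T\epsilon\sqrt{24T/n}\le\frac{3T}4 .$$
For $u$ in group $a$, $\mu_t(u)$ equals $S\xi_t(a)$ plus a term common to all nodes. So under $\mathbb P_b$ the expected regret is at least $S\epsilon\,\mathbb E_{\mathbb P_b}(T-T_b)$. Averaging over $b$ and over the lengths, some fixed sequence of lengths forces regret at least
$$\frac{S\epsilon T}{4}=\frac{\beta H}{640}\min\{T,\sqrt{nT}\}.$$
Since $n\ge d/2$, the theorem follows. ∎

## Appendix B: Proof Details for Section 4

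### B.1 A Maximal Inequality

**Lemma 3.** Let $(\delta_x)_{x\in[K]}$ be independent centered random variables. Put $s^2=\sum_xw_x^2\,\mathbb E\delta_x^2$ and $F=G\delta$. Then
$$\mathbb E|F(o)|\le s,\qquad \mathbb E\max_i|F(i)-F(o)|\le22\beta s/\alpha .$$

The proof replaces the maximum over nodes by a maximum over time along a single walk.

*Proof.* The first bound follows from $G(o,x)\le w_x$.

For a walk from $o$, let $N^u(x)$ count the visits to $x$ before time $u$, and put $g_i(x)=\mathbb E_oN^{\tau_i}(x)$. The strong Markov property gives $F(o)=\langle g_i,\delta\rangle+q_{oi}F(i)$. Hence
$$|F(i)-F(o)|\le\alpha^{-1}\big(\beta|F(o)|+|\langle g_i,\delta\rangle|\big).\tag{3}$$

Let $\gamma_x$ be independent standard Gaussians, and put $A_i=\sum_xg_i(x)\delta_x\gamma_x$. Symmetrization, followed by Jensen's inequality with $\mathbb E|\gamma_x|=\sqrt{2/\pi}$, gives
$$\mathbb E\max_i|\langle g_i,\delta\rangle|\le\sqrt{2\pi}\,\mathbb E\max_i|A_i|\le2\sqrt{2\pi}\,\mathbb E\max_iA_i.\tag{4}$$
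The last step uses symmetry and $A_o=0$.

Condition on $\delta$, and put $\bar s^2=\sum_xw_x^2\delta_x^2$. For an independent walk from $o$, define
$$Z_u=\sum_xN^u(x)\delta_x\gamma_x,\qquad V_u=\sum_xN^u(x)^2\delta_x^2 .$$
Parts (b) and (c) of Lemma 1 give $\mathbb E_oV_{\tau_i}\le8\beta^2\bar s^2$. So for every $\lambda>0$ and every $i$,
$$A_i=\mathbb E_oZ_{\tau_i}\le\mathbb E_o\max_u(Z_u-\lambda V_u)+8\lambda\beta^2\bar s^2 .\tag{5}$$
The right side does not depend on $i$.

Now fix the walk as well. Then $(Z_u)$ is a centered Gaussian vector with variances $V_u$. Since visit counts are nondecreasing, $\mathbb E Z_uZ_{u'}\ge V_u$ for $u\le u'$. Slepian's inequality (Slepian, 1962) states that, for centered Gaussian vectors with equal variances, larger covariances make it no more likely that some coordinate exceeds its own threshold. Comparing with $(B_{V_u})$ for a standard Brownian motion $B$, we get for $y\ge0$
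$$\mathbb P\big(\max_u(Z_u-\lambda V_u)>y\big)\le\mathbb P\big(\sup_{v\ge0}(B_v-\lambda v)>y\big)=e^{-2\lambda y}.$$
Thus (5) gives $\mathbb E_\gamma\max_iA_i\le1/(2\lambda)+8\lambda\beta^2\bar s^2$. The infimum over $\lambda$ is $4\beta\bar s$, and $\mathbb E\bar s\le s$. Substitute into (4) and (3), and note that $1+8\sqrt{2\pi}<22$. ∎

### B.2 Proof of Lemma 2

The procedure is as follows.

1. Let $\hat w_x$ be the average number of visits to $x$ in the first $n$ trajectories.
2. Put $o$ in $R$. Add every other node $x$ independently with probability $1-e^{-\theta\hat w_x}$, where $\theta=\sqrt n/H$.
3. An *excursion* from $x\in R$ runs from a visit to $x$ until the next visit to $R\cup\{*\}$. Take the first $n_x=\lceil\alpha n\hat w_x/4\rceil$ excursions from $x$ in the last $n$ trajectories. Let $\hat P(x,y)$ be the fraction that end at $y\in R$. Let $\hat h(x,z)$ be their average number of visits to $z$, counting the starting point but not the endpoint.
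4. Put $\hat G=(I-\hat P)^{-1}\hat h$. Let $\hat a_j(z)$ be $\hat G(j,z)/\hat G(o,z)$ clipped to $[\alpha,1/\alpha]$. If there are too few excursions or the ratio is undefined, set $\hat a_j(z)=1$.

**Step 1: the set $R$ is small and its weights are accurate.** Call $x$ *bad* if $\hat w_x\notin[\alpha w_x/2,\,3w_x/2]$. Given the past, the number of visits to $x$ in one trajectory has mean in $[\alpha w_x,w_x]$ and second moment at most $2w_x^2$. So $\hat w_x$ is a quantity in $[\alpha w_x,w_x]$ plus a martingale average with second moment at most $2w_x^2/n$. If $x$ is bad, this average exceeds $\alpha w_x/2$ in absolute value. Hence
$$\mathbb P(x\text{ bad})\lesssim1/n,\qquad \mathbb E\big[\hat w_x\mathbb I_{[x\text{ bad}]}\big]\lesssim w_x/n.\tag{6}$$

It follows that $R$ contains a bad node with probability $\lesssim1/n+\theta\sum_xw_x/n\lesssim n^{-1/2}$. The same argument applied to the total number of steps gives $\sum_x\hat w_x\le2H$, except with probability at most $2/n$. In that case $|R|-1$ is a sum of independent Bernoulli variables with total mean at most $2\sqrt n$. By Chebyshev's inequality, the event
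$$\mathcal A=\{R\text{ has no bad node and }|R|\le5\sqrt n\}$$
fails with probability $\lesssim n^{-1/2}$.

**Step 2: the set $R$ is hit quickly.** Let $x_1,x_2,\dots$ be the distinct nodes of an independent walk from $i$, in order of first visit. Since $o\in R$, Lemma 1(b) shows that a walk from $x$ makes at most $2\beta w_x$ expected visits to $x$ before $\tau_R$. Therefore
$$\mathbb E_i\tau_R\le2\beta\,\mathbb E_i\sum_kw_{x_k}\mathbb I_{[x_1,\dots,x_k\notin R]}.$$
By (6), bad nodes contribute $\lesssim\beta H/n$ in expectation. The other nodes satisfy $w_x\le2\hat w_x/\alpha$. Given $\hat w$ and the walk, the $k$-th indicator has mean at most $e^{-\theta(\hat w_{x_1}+\dots+\hat w_{x_k})}$, and
$$\sum_k\hat w_{x_k}e^{-\theta(\hat w_{x_1}+\dots+\hat w_{x_k})}\le\int_0^\infty e^{-\theta v}\,dv=\frac H{\sqrt n}.$$
This proves the first claim of the lemma.

**Step 3: the residuals have small total variance.** Condition on the first $n$ trajectories and on $R$, and assume $\mathcal A$. Attach to each $x\in R$ an independent infinite stack of i.i.d. excursions. By the strong Markov property, the last $n$ trajectories can be generated by using the next unused excursion of stack $x$ at each visit to $x$. The part of a trajectory before $\tau_R$ uses separate randomness. This is valid for any adaptive choice of starting nodes.

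From now on, define $\hat P$ and $\hat h$ by the first $n_x$ entries of each stack, so that their rows are independent. As in Step 1, each $x\in R$ receives at least $\alpha nw_x/2\ge\alpha n\hat w_x/4$ visits, except with probability $\lesssim1/n$. So these matrices agree with those of the procedure, except with probability $\lesssim n^{-1/2}$. Note also that $n_x\ge\alpha^2nw_x/8$.

For a node $z$ and $x\in R$, define
$$\delta^z_x=\hat h(x,z)+\sum_{y\in R}\hat P(x,y)G(y,z)-G(x,z).$$
This is an average of $n_x$ i.i.d. centered terms, one for each excursion. Call their variance $\sigma_{x,z}^2$. Along a walk from $o$, the terms of successive excursions are martingale differences. Their sum is the total number of visits to $z$ minus $G(o,z)$. By orthogonality and Lemma 1(c),
$$\sum_{x\in R}G(o,x)\sigma_{x,z}^2\le2w_z^2.$$
Since $G(o,x)\ge\alpha w_x$, we obtain
$$\sum_{x\in R}w_x^2\,\mathbb E(\delta_x^z)^2=\sum_{x\in R}\frac{w_x^2\sigma_{x,z}^2}{n_x}\lesssim\frac{w_z^2}n.\tag{7}$$

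Define $\|v\|=\sum_{x\in R}w_x|v_x|$. Combining (7) with Cauchy–Schwarz, and then with independence of the rows, gives
$$\mathbb E\|\delta^z\|^2\lesssim w_z^2/\sqrt n,\qquad \operatorname{Var}\|\delta^z\|\lesssim w_z^2/n.\tag{8}$$

**Step 4: invert the empirical chain.** Let $P=\mathbb E\hat P$. Then $\Gamma=(I-P)^{-1}$ is the restriction of $G$ to $R\times R$. Put $W=(\hat P-P)\Gamma$.

For $y\in R$ we have $\hat h(x,y)=\mathbb I_{[x=y]}$, so column $y$ of $W$ is exactly $\delta^y$. The operator norm of $W$ for $\|\cdot\|$ is therefore $\Lambda=\max_{y\in R}\|\delta^y\|/w_y$. By (8) and $|R|\le5\sqrt n$,
$$\mathbb E\Lambda^2\le2\max_{y\in R}\frac{(\mathbb E\|\delta^y\|)^2}{w_y^2}+2\sum_{y\in R}\frac{\operatorname{Var}\|\delta^y\|}{w_y^2}\lesssim n^{-1/2}.$$
In particular, $\mathbb P(\Lambda>1/2)\lesssim n^{-1/2}$.

When $\Lambda\le1/2$, the matrix $I-\hat P=(I-W)(I-P)$ is invertible. The error $e(j)=\hat G(j,z)-G(j,z)$, for $j\in R$, satisfies $(I-\hat P)e=\delta^z$. Hence
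$$e=\Gamma(I-W)^{-1}\delta^z=\Gamma\delta^z+\Gamma\delta',\qquad\|\delta'\|\le2\Lambda\|\delta^z\|.$$

Lemma 3 and (7) control the first term, after extending $\delta^z$ by zero outside $R$. For the second term, Lemma 1(a) gives
$$|\Gamma\delta'(o)|\le\|\delta'\|,\qquad|\Gamma\delta'(j)-\Gamma\delta'(o)|\le\beta\|\delta'\|,$$
and Cauchy–Schwarz gives $\mathbb E[\Lambda\|\delta^z\|]\lesssim w_z/\sqrt n$. Together,
$$\mathbb E\big[|e(o)|\,\mathbb I_{[\Lambda\le1/2]}\big]\lesssim\frac{w_z}{\sqrt n},\qquad \mathbb E\big[\max_{j\in R}|e(j)-e(o)|\,\mathbb I_{[\Lambda\le1/2]}\big]\lesssim\frac{\beta w_z}{\sqrt n}.\tag{9}$$

**Step 5: pass to ratios.** By (9) and Markov's inequality, the event that $\Lambda\le1/2$ and $|e(o)|>\alpha w_z/2$ has probability $\lesssim n^{-1/2}$. So all the exceptional events above have total probability $\lesssim n^{-1/2}$. On them we use the bound $|\hat a_j(z)-a_j(z)|\le2\beta/\alpha$, which always holds. They contribute $\lesssim\beta/\sqrt n$.

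Outside these events, $\hat G(o,z)\ge\alpha w_z/2$. Clipping cannot increase the error, and $|1-a_j(z)|\le\beta/\alpha$. Therefore
$$|\hat a_j(z)-a_j(z)|\le\frac{|e(j)-a_j(z)e(o)|}{\hat G(o,z)}\le\frac{2}{\alpha w_z}\Big(|e(j)-e(o)|+\frac\beta\alpha|e(o)|\Big).$$
Taking the maximum over $j\in R$ and applying (9) proves the second claim. ∎
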